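\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Card}{Card}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{An elementary proof of the oracle inequality for wavelet estimators
of order 1 Sobol indices, with a correction of its statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol indices of order 1 measure how much of the variance of a response is
explained by a single input. For stochastic models, Castellan, Cousien and
Tran estimate them by block thresholding in a warped wavelet basis, and
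derive an oracle inequality from the inequalities of Talagrand and
Bernstein. We analyse the same estimator in about one page, using an
inequality between real numbers and moments of order at most four. The
argument bounds the error from both sides. It shows that the oracle
inequality is false as stated, and that it is true, with a smaller remainder
and a matching lower bound, once the size of a model is counted in
coefficients instead of resolution levels. The same argument gives the
original inequality, unchanged, when the thresholds are replaced by explicit
empirical ones. Consequences for the elbow effect are drawn.
\end{abstract}

\section{Introduction}

Sensitivity analysis asks which of the uncertain inputs of a model are
responsible for the variability of its output. In a stochastic model, the
output is $Y=f(X,\varepsilon)$, with inputs $X=(X_1,\dots,X_p)$ and a noise
$\varepsilon$. The Sobol index \cite{sobol} of the input $X_\ell$ is
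\begin{equation}
S=\frac{V-\E(Y)^2}{\Var(Y)},\qquad\text{where }
V=\E\big(\E(Y\,|\,X_\ell)^2\big).
\end{equation}
The index $\ell$ is fixed and left out of the notation. Only $V$ is hard to
estimate from $n$ independent copies of $(X,Y)$; see
\cite{daveigagamboa,dettehan} for some of the available methods.

Castellan, Cousien and Tran \cite{cct} write $V=\|h\|_2^2$ for a regression
function $h$, use the warped wavelets of Kerkyacharian and Picard \cite{kp},
and adapt a block thresholding estimator of Laurent and Massart \cite{lm}.
Their main theorem (Theorem 2.4 of the revised arXiv text, whose numbering we
use) asserts that for a bounded output, this estimator $\widehat V$ satisfies
\begin{equation}\label{stated}
\E\big[(\widehat V-V-\zeta_n)^2\big]\le
C\inf_{\cJ\subset\{-1,\dots,J_n\}}
\Big(\|h-h_\cJ\|_2^4+\frac{\Card^2(\cJ)}{n^2}\Big)
+\frac{C'\log_2^2(n)}{n^{3/2}}.
\end{equation}
Here $\zeta_n$ is a centered empirical mean, $\cJ$ is a set of resolution
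levels and $h_\cJ$ is the projection of $h$ on these levels. Their argument,
the only one that we know of, writes $\widehat V$ as a supremum over $\cJ$.
For each $\cJ$ it applies Talagrand's inequality on a truncation event and
Bernstein's inequality twice, integrates the tails, and finally sums over all
the subsets $\cJ$.

We replace all of this by a direct computation on each level. The
computation also shows that \emph{\eqref{stated} is false as it stands}, so
that the statement has to be amended. We prove the following.
\begin{itemize}
\item For the same estimator and under the same assumptions, \eqref{stated}
holds if the number of levels $\Card(\cJ)$ is replaced by the number of
coefficients in these levels. The logarithm can be dropped, and the reverse
inequality holds as well (Theorem \ref{th1}).
\item With empirical thresholds in place of those of \cite{cct},
\eqref{stated} holds exactly as written (Theorem \ref{th2}).
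\item With neither change, \eqref{stated} has a counterexample for every
wavelet basis and every value of the tuning constant (Proposition
\ref{prop:toy}).
\end{itemize}
An earlier arXiv version of \cite{cct} has a different form of the theorem,
with fewer levels and a larger remainder. That form is correct, and we obtain
it in full.

Several of the ideas are classical. Centering by $\zeta_n$ comes from
\cite{lm}. Thresholding estimators of quadratic functionals have been studied
in Gaussian models by Gayraud and Tribouley \cite{gt}, Rivoirard and
Tribouley \cite{rt} and Cai and Low \cite{cailow}. The closest statement to
our one-level estimate is \cite[Lemma 1]{cailow}, which bounds the bias of
one thresholded squared Gaussian variable by a minimum of signal and
threshold. Our variance computation is that of Hoeffding \cite{hoeffding} for
$U$-statistics. The empirical thresholds amount to deleting the diagonal of a
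double sum, as is done for densities in \cite{laurent96,laurent05,ginenickl}.
No result of these papers, or of \cite{cct}, is used in our proofs.

Section \ref{sec:est} defines the estimators, states the results and tests
them on toy models. Section \ref{sec:concl} concludes, and Section
\ref{sec:proofs} contains the proofs.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
scalar product, $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$, and
$\|Z\|=\E(Z^2)^{1/2}$ for a random variable $Z$. Unless otherwise stated, the
positive constants $c$ and $C$ depend only on the wavelets and on the numbers
$M$ and $K$ below. Their values may differ between occurrences.

\section{Block thresholding estimators of the Sobol indices of order 1}
\label{sec:est}

\subsection{Definitions}

We assume throughout that $|Y|\le M$. The distribution function $G$ of
$X_\ell$ is known and, as is implicit in \cite{cct}, continuous. Thus
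$U=G(X_\ell)$ is uniform on $[0,1]$, and we observe independent copies
$(U_i,Y_i)_{1\le i\le n}$ of $(U,Y)$. Let $h(u)=\E(Y\,|\,U=u)$ on $[0,1]$ and
$h=0$ elsewhere, so that $V=\|h\|_2^2\le M^2$.

Let $(\psi_{jk})_{j\ge-1,k\in\mathbb Z}$ be an orthonormal wavelet basis of
$L^2(\mathbb R)$, with $\psi_{-1k}(u)=\psi_{-10}(u-k)$ and
$\psi_{jk}(u)=2^{j/2}\psi_{00}(2^ju-k)$ for $j\ge0$. We assume that
$\psi_{-10}$ and $\psi_{00}$ are bounded and compactly supported; their
continuity, assumed in \cite{cct}, is not needed. Let $\Psi_j(u)$ be the
vector $(\psi_{jk}(u))_k$, indexed by the finitely many $k$ for which the
support of $\psi_{jk}$ meets $[0,1]$. Its dimension is of order
$d_j=\max(1,2^j)$. For $u\in[0,1]$ and every vector $v$,
\begin{equation}\label{wavelets}
|\Psi_j(u)|^2\le Cd_j,\qquad \int_0^1|\Psi_j|^2=d_j,\qquad
\int_0^1\langle v,\Psi_j\rangle^2\le|v|^2 .
\end{equation}
The first two relations hold because, for $\psi=\psi_{-10}$ or $\psi_{00}$,
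the function $\sum_k\psi^2(\cdot-k)$ is bounded and $1$-periodic with mean
$1$. The third follows from orthonormality.

The coefficients of level $j$, their estimators and their energy are
\[
\beta_j=\E\big(Y\Psi_j(U)\big),\qquad
\widehat\beta_j=\frac1n\sum_{i=1}^nY_i\Psi_j(U_i),\qquad b_j=|\beta_j|^2 .
\]
For a finite set $\cJ$ of levels, let
$h_\cJ=\sum_{j\in\cJ}\langle\beta_j,\Psi_j\rangle$ and
$D(\cJ)=\sum_{j\in\cJ}d_j$. Up to a bounded factor, $D(\cJ)$ is the number of
coefficients in these levels. Parseval's identity gives $V=\sum_jb_j$ and
$\|h-h_\cJ\|_2^2=\sum_{j\notin\cJ}b_j$.

\begin{definition}
For an integer $J\ge0$ and a constant $K>0$, let
\begin{align*}
\widehat V&=\sum_{j=-1}^J\big(|\widehat\beta_j|^2-w_j\big)_+,&
w_j&=K\,\frac{2^j+\log2}{n},\\
\widetilde V&=\sum_{j=-1}^J\big(|\widehat\beta_j|^2-\widetilde w_j\big)_+,&
\widetilde w_j&=\frac1{n^2}\sum_{i=1}^nY_i^2|\Psi_j(U_i)|^2 .
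\end{align*}
The estimator of \cite{cct} is $\widehat V$ with
$J=J_n:=\lfloor\log_2\sqrt n\rfloor$.
\end{definition}

Both estimators are finite sums of bounded variables, hence finite. For
$g\in L^2(\mathbb R)$, put
$\bar\gamma_n(g)=\frac1n\sum_i\big(Y_ig(U_i)-\E(Yg(U))\big)$, so that
\begin{equation}\label{linear}
\|\bar\gamma_n(g)\|\le M\|g\|_2/\sqrt n .
\end{equation}
The centering term in \eqref{stated} is $\zeta_n=2\bar\gamma_n(h)$.

\subsection{Statistical properties}

On average, $|\widehat\beta_j|^2$ exceeds $b_j$ by
\begin{equation}\label{mj}
m_j=\E|\widehat\beta_j-\beta_j|^2
=\frac{\E\big(Y^2|\Psi_j(U)|^2\big)-b_j}{n}\le\frac{M^2d_j}{n}.
\end{equation}
Since $d_j\le2^j+\log2\le2d_j$ for all $j\ge-1$, we have
\begin{equation}\label{excess}
(K-M^2)\frac{d_j}{n}\le w_j-m_j\le2K\frac{d_j}{n}.
\end{equation}
We expect to lose $b_j$ on a level that is discarded and $w_j-m_j$ on a level
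that is kept. This leads us to the deterministic quantities
\[
T=\sum_{j>J}b_j,\qquad \Delta=\sum_{j=-1}^J\min(b_j,\,w_j-m_j).
\]

\begin{theorem}\label{th1}
(i) For every $K>0$ and every $J\ge0$ such that $2^J\le n$,
\begin{equation}\label{expansion}
\big\|\widehat V-V-\zeta_n+T+\Delta\big\|\le\frac T2+C\,\frac{2^{J/2}}{n}.
\end{equation}
(ii) If $J=J_n$ and $K\ge M^2$, then
\begin{equation}\label{oracle}
\E\big[(\widehat V-V-\zeta_n)^2\big]\le C\inf_{\cJ\subset\{-1,\dots,J_n\}}
\Big(\|h-h_\cJ\|_2^4+\frac{D^2(\cJ)}{n^2}\Big)+\frac{C}{n^{3/2}}.
\end{equation}
(iii) If $J=J_n$ and $K>M^2$, then conversely
\[
\E\big[(\widehat V-V-\zeta_n)^2\big]\ge c\inf_{\cJ\subset\{-1,\dots,J_n\}}
\Big(\|h-h_\cJ\|_2^4+\frac{D^2(\cJ)}{n^2}\Big)-\frac{C}{n^{3/2}}.
\]
\end{theorem}

Let us compare this with \cite{cct}, where $K$ is a sufficiently large
constant that is left unspecified. By (iii), any valid upper bound for this
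estimator follows from \eqref{oracle}, up to constants and to a term of order
$n^{-3/2}$. Moreover, (i) gives
\begin{equation}\label{twosided}
\Big|\,\|\widehat V-V-\zeta_n\|-|\Delta|\,\Big|\le\frac{3T}2+C\frac{2^{J/2}}n .
\end{equation}
For $J=J_n$ and $n\ge2$, the right hand side of \eqref{stated} is of order
$T^2+n^{-3/2}\log^2n$, because $\|h-h_\cJ\|_2^2\ge T$, with equality when
$\cJ$ consists of all $J_n+2$ levels. Hence \eqref{stated} holds for a given
model and a given $K$ if and only if $|\Delta|=O(T+n^{-3/4}\log n)$, and
Theorem \ref{th1} proves it in every case where it is true.

The term $D^2(\cJ)/n^2$ is lost in Step 4 of the proof in \cite{cct}. In the
notation used there, one has to bound the positive part of
$\mathrm{pen}_1(\cJ)-\|\widehat h_{\cJ,\ell}-h_{\cJ,\ell}\|_2^2$, a variable
whose mean is of order $D(\cJ)/n$ for large $K$. The positive part of its
opposite is bounded instead.

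Since $|\min(b,a)|\le|a|$ for $b\ge0$, \eqref{excess} gives
$|\Delta|\le C2^J/n$. By \eqref{twosided}, for every $K>0$ and $2^J\le n$,
\begin{equation}\label{crude}
\E\big[(\widehat V-V-\zeta_n)^2\big]\le C\big(T^2+4^J/n^2\big).
\end{equation}
Theorem 2.6 of the earlier version of \cite{cct} takes
$J=\lfloor\log_2(\sqrt n/\log n)\rfloor$ and asserts the bound
$C\inf_\cJ(\|h-h_\cJ\|_2^4+2^{\max\cJ}/n^2)+C'/(n\log^2n)$. It follows at
once from \eqref{crude}.

The empirical threshold $\widetilde w_j$ estimates $m_j$, and this removes
$\Delta$.

\begin{theorem}\label{th2}
For every $J\ge0$,
\[
\E\big[(\widetilde V-V-\zeta_n)^2\big]\le\frac92\,T^2+C\,\frac{2^J}{n^2}.
\]
In particular, for $J=J_n$ the estimator $\widetilde V$ satisfies
\eqref{stated}, even without the term $\Card^2(\cJ)/n^2$ and without the
logarithm.
\end{theorem}

To deduce rates of convergence, assume that for some $\alpha,R>0$,
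\begin{equation}\label{besov}
\sum_{j>J}b_j\le R^2\,2^{-2\alpha J}\qquad\text{for all }J\ge0 .
\end{equation}
This approximation property is the form in which Besov regularity of index
$\alpha$ is used in \cite{cct}.

\begin{corollary}\label{cor}
Under \eqref{besov}, with constants that also depend on $\alpha$ and $R$:
\begin{itemize}
\item[(i)] if $J=J_n$, then
$\E[(\widehat V-V)^2]\le C(n^{-2\alpha}+n^{-1})$;
\item[(ii)] if $\alpha\ge1/4$ and $J=\lfloor\log_2n\rfloor$, then
$\E[(\widetilde V-V)^2]\le C/n$;
\item[(iii)] if $\alpha<1/4$ and
$J=\lfloor\frac2{4\alpha+1}\log_2n\rfloor$, then
$\E[(\widetilde V-V)^2]\le Cn^{-8\alpha/(4\alpha+1)}$.
\end{itemize}
\end{corollary}

The rates in (ii) and (iii) are those announced for $\widehat V$ in
\cite[Corollary 2.6]{cct}. We shall see that (i) cannot be improved when
$\alpha<1/2$, so the elbow of $\widehat V$ is at $1/2$ instead of $1/4$. The
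estimator in (ii) requires neither $\alpha$ nor $M$. The one in (iii) depends
on $\alpha$, and we claim no adaptation in that range. In the Gaussian
sequence model, such adaptation is known to cost a logarithmic factor
\cite{efromovichlow,cailow}.

\subsection{Counterexamples on toy models}

Fix $\alpha>0$ and $0<\sigma\le M$. For $j\ge0$, let $I_j$ be the set of
those $k$ for which $\psi_{jk}$ is supported in $[0,1]$, and put
\[
g_j=2^{-j/2}\sum_{k\in I_j}\psi_{jk},\qquad
h=\lambda\sum_{j\ge0}2^{-j\alpha}g_j .
\]
The $g_j$ are bounded uniformly in $j$, so we can fix $\lambda>0$ such that
$|h|\le\sigma$. Let $X_\ell=U$ be uniform on $[0,1]$ and let $\varepsilon$ be
independent of it and uniform on $[-\sigma,\sigma]$. Set $Y=\sigma$ if
$\varepsilon\le h(U)$ and $Y=-\sigma$ otherwise. Then $\E(Y\,|\,U)=h(U)$ and
$Y^2=\sigma^2$. This model does not depend on $n$.

\begin{prop}\label{prop:toy}
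Let $J=J_n$. The following bounds hold for large $n$, with $c>0$ depending on
the model and on $K$.

\noindent Case 1. If $\alpha=1$ and $K\ne\sigma^2$, then
$\E[(\widehat V-V-\zeta_n)^2]\ge cn^{-4/3}$, whereas the right hand side of
\eqref{stated} is $O(n^{-3/2}\log^2n)$.

\noindent Case 2. If $\alpha<1/2$ and $K>0$, then \eqref{besov} holds for
some $R$, and $\E[(\widehat V-V)^2]\ge cn^{-2\alpha}$. If $\psi_{00}$ is of
class $\mathcal C^1$, then $h$ is moreover $\alpha$-H\"older on $\mathbb R$.
\end{prop}

Given $M$ and $K$, we can always choose $\sigma^2\ne K$. Thus Case 1
contradicts \eqref{stated}, even if $C$ and $C'$ may depend on the model.
In Case 2 with $\alpha=1/3$ and $\mathcal C^1$ wavelets, $h$ belongs to the
Besov spaces of index $1/4$, and the error is at least $cn^{-2/3}$. This
contradicts the bound $C/n$ of \cite[Corollary 2.6]{cct}.

\section{Conclusion}\label{sec:concl}

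The estimator of \cite{cct} can be analysed without concentration
inequalities. It is a sum over levels, and once the linear term and the loss
$\min(b_j,w_j-m_j)$ are accounted for, the error on level $j$ is at most of
order $2^{j/2}/n$ in quadratic mean. These bounds grow geometrically, so the
triangle inequality is enough to add them up. The accumulated loss $\Delta$
is what is missing from \eqref{stated}. One can either include it in the
bound, as in Theorem \ref{th1}, or remove it from the estimator, as in
Theorem \ref{th2}. The second option also leaves no constant $K$ to
calibrate.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th1}}

\textbf{Step 1: A deterministic inequality.}
For all real numbers $t,z,q,w,a$,
\begin{equation}\label{key}
\big|(t^2+2tz+q-w)_+-t^2-2tz+\min(t^2,a)\big|
\le|w-q-a|+z^2+2\sqrt{a_+}\,|z| .
\end{equation}
Indeed, since $(x-y)_+-x=-\min(x,y)$, the left hand side equals
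\[
\big|\min\big((t+z)^2-z^2,\,w-q\big)-\min(t^2,a)\big| .
\]
The first minimum differs from $\min((t+z)^2,a)$ by at most $z^2+|w-q-a|$,
and the function $s\mapsto\min(s^2,a)$ is Lipschitz with constant
$2\sqrt{a_+}$. This proves \eqref{key}.

Choose a unit vector $v_j$ such that $\beta_j=|\beta_j|v_j$, and let
\[
Z_j=\langle v_j,\widehat\beta_j-\beta_j\rangle,\qquad
Q_j=|\widehat\beta_j-\beta_j|^2,\qquad r=h-h_{\{-1,\dots,J\}} .
\]
Then
\[
|\widehat\beta_j|^2=b_j+2|\beta_j|Z_j+Q_j,\qquad
V+\zeta_n-T=\sum_{j=-1}^J\big(b_j+2|\beta_j|Z_j\big)+2\bar\gamma_n(r),
\]
and \eqref{linear} gives $\|2\bar\gamma_n(r)\|\le2M\sqrt{T/n}\le T/2+2M^2/n$.
Apply \eqref{key} with $(t,z,q)=(|\beta_j|,Z_j,Q_j)$ and sum over $j$. For
any thresholds $\tau_j$, possibly random, and any real numbers $a_j$, the
triangle inequality yields
\begin{multline}\label{master}
\Big\|\sum_{j=-1}^J\big(|\widehat\beta_j|^2-\tau_j\big)_+-V-\zeta_n+T
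+\sum_{j=-1}^J\min(b_j,a_j)\Big\|\\
\le\frac T2+\frac{2M^2}n+\sum_{j=-1}^J
\Big(\|\tau_j-Q_j-a_j\|+\|Z_j^2\|+2\sqrt{(a_j)_+}\,\|Z_j\|\Big).
\end{multline}

\medskip\noindent
\textbf{Step 2: Moments on one level.}
Fix $j$. The vectors $\xi_i=Y_i\Psi_j(U_i)-\beta_j$ are i.i.d.\ and centered,
and their average is $\widehat\beta_j-\beta_j$. By \eqref{wavelets}, for
every vector $v$,
\[
|\xi_1|^2\le Cd_j,\qquad \E\langle v,\xi_1\rangle^2\le M^2|v|^2 .
\]
In particular $\E\langle v_j,\xi_1\rangle^4\le Cd_j$. Expanding the powers of
$Z_j=\frac1n\sum_i\langle v_j,\xi_i\rangle$, we get
\begin{equation}\label{Z}
\E(Z_j^2)\le\frac{M^2}n,\qquad
\E(Z_j^4)\le\frac{Cd_j}{n^3}+\frac{3M^4}{n^2}\le\frac{Cd_j}{n^2}.
\end{equation}
Next, write
\begin{equation}\label{Q}
Q_j=\frac1{n^2}\sum_{i=1}^n|\xi_i|^2+W_j,\qquad
W_j=\frac2{n^2}\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle .
\end{equation}
The terms of $W_j$ are centered. They are also uncorrelated, because two
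distinct pairs contain an index that occurs only once. Conditioning on
$\xi_2$, we find
\begin{equation}\label{W}
\E(W_j^2)\le\frac2{n^2}\,\E\langle\xi_1,\xi_2\rangle^2
\le\frac{2M^2}{n^2}\,\E|\xi_2|^2\le\frac{Cd_j}{n^2}.
\end{equation}
The first term of $Q_j$ has variance at most
$\E|\xi_1|^4/n^3\le Cd_j^2/n^3$. Since $\E(Q_j)=m_j$,
\begin{equation}\label{varQ}
\|Q_j-m_j\|\le C\sqrt{d_j}/n\qquad\text{if }d_j\le n .
\end{equation}

\medskip\noindent
\textbf{Step 3: Summation.}
In \eqref{master}, take $\tau_j=w_j$ and $a_j=w_j-m_j$, so that
$\tau_j-Q_j-a_j=m_j-Q_j$ and $(a_j)_+\le2Kd_j/n$. By \eqref{Z} and
\eqref{varQ}, the term of index $j$ on the right hand side is at most
$C\sqrt{d_j}/n$. As $\sum_{j=-1}^J\sqrt{d_j}\le4\cdot2^{J/2}$, this proves
(i).

Now let $J=J_n$ and $K\ge M^2$. Then $2^{J/2}/n\le n^{-3/4}$, and
$\Delta\ge0$ by \eqref{excess}. So (i) implies
\[
\tfrac12(T+\Delta)-Cn^{-3/4}\le\|\widehat V-V-\zeta_n\|
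\le\tfrac32(T+\Delta)+Cn^{-3/4}.
\]
Minimizing level by level, we see that
\[
T+\Delta=\min_{\cJ\subset\{-1,\dots,J_n\}}
\Big(\|h-h_\cJ\|_2^2+\sum_{j\in\cJ}(w_j-m_j)\Big).
\]
By \eqref{excess}, the last sum lies between $(K-M^2)D(\cJ)/n$ and
$2KD(\cJ)/n$. Taking squares gives (ii) and (iii).\qed

\subsection{Proof of Theorem \ref{th2}}

In \eqref{master}, take $\tau_j=\widetilde w_j$ and $a_j=0$, so that
$\min(b_j,a_j)=0$. Since $\widetilde w_j=n^{-2}\sum_i|\xi_i+\beta_j|^2$, the
diagonal terms of \eqref{Q} cancel:
\[
\widetilde w_j-Q_j=\frac{b_j+2|\beta_j|Z_j}{n}-W_j .
\]
We have $b_j\le M^2$, and \eqref{Z} and \eqref{W} hold for every $j$. Hence
the term of index $j$ on the right hand side of \eqref{master} is again at
most $C\sqrt{d_j}/n$, and
$\|\widetilde V-V-\zeta_n\|\le\frac32T+C2^{J/2}/n$. Squaring gives the bound.
The last assertion follows from $2^{J_n}\le\sqrt n$ and from
$T\le\|h-h_\cJ\|_2^2$ for all $\cJ\subset\{-1,\dots,J_n\}$.\qed

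\subsection{Proof of Corollary \ref{cor}}

We have $\E(\zeta_n^2)\le4M^4/n$ by \eqref{linear}, and
$T^2\le R^42^{-4\alpha J}$ by \eqref{besov}. So \eqref{crude}, for
$2^J\le n$, and Theorem \ref{th2}, for all $J$, give
\[
\E\big[(\widehat V-V)^2\big]\le C\Big(2^{-4\alpha J}+\frac{4^J}{n^2}+\frac1n\Big),
\qquad
\E\big[(\widetilde V-V)^2\big]\le C\Big(2^{-4\alpha J}+\frac{2^J}{n^2}+\frac1n\Big).
\]
It remains to insert the three values of $J$.\qed

\subsection{Proof of Proposition \ref{prop:toy}}

Here the constants may depend on the model. As $\psi_{00}$ has compact
support, $\Card(I_j)=2^j+O(1)$. By orthonormality, $b_{-1}=0$ and
\[
b_j=\lambda^2\,2^{-2j\alpha}\,2^{-j}\Card(I_j)\sim\lambda^2\,2^{-2j\alpha}
\qquad(j\to\infty).
\]
Therefore \eqref{besov} holds, and $cn^{-\alpha}\le T\le Cn^{-\alpha}$.
Since $Y^2=\sigma^2$, \eqref{wavelets} and \eqref{mj} give
$m_j=(\sigma^2d_j-b_j)/n$.

\medskip\noindent
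\textbf{Case 1.} Here $T\le C/n$. Choosing $\cJ=\{-1,\dots,J_n\}$ shows that
the right hand side of \eqref{stated} is $O(n^{-3/2}\log^2n)$.

If $K>\sigma^2$, then $w_j-m_j\ge(K-\sigma^2)d_j/n>0$, so all the terms of
$\Delta$ are nonnegative. Keeping only the level
$j=\lfloor\frac13\log_2n\rfloor\le J_n$, we get for large $n$
\[
\Delta\ge c\min\big(4^{-j},\,2^j/n\big)\ge cn^{-2/3}.
\]
If $K<\sigma^2$, then for large $n$
\[
\Delta\le\sum_{j=-1}^{J_n}(w_j-m_j)
=\frac{(K-\sigma^2)2^{J_n+1}+O(\log n)}{n}\le-cn^{-1/2}.
\]
In both situations $|\Delta|\ge cn^{-2/3}$, and \eqref{twosided} yields
\[
\|\widehat V-V-\zeta_n\|\ge cn^{-2/3}-Cn^{-1}-Cn^{-3/4}.
\]
The first term dominates for large $n$.

\medskip\noindent
\textbf{Case 2.} Both $|\Delta|$ and $\|\zeta_n\|$ are at most $Cn^{-1/2}$.
By \eqref{expansion},
\[
\|\widehat V-V\|\ge\frac T2-|\Delta|-\|\zeta_n\|-Cn^{-3/4}
\ge cn^{-\alpha}-Cn^{-1/2},
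\]
and the first term dominates because $\alpha<1/2$. Finally, if $\psi_{00}$ is
of class $\mathcal C^1$, then $|g_j|\le C$ and $|g_j'|\le C2^j$. Thus
\[
|h(u)-h(u')|\le C\sum_{j\ge0}2^{-j\alpha}\min\big(1,2^j|u-u'|\big)
\le C|u-u'|^\alpha ,
\]
which ends the proof.\qed

\end{document}
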